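\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{property}{Property}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tp}{^{\intercal}}

\title{Second-Order Stationarity of Every Limit Point of\\ Gradient Descent with Diminishing Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
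\maketitle

\begin{abstract}
Patel and Berahas proved that bounded iterates of gradient descent with diminishing matrix step sizes accumulate only at stationary points when the gradient is locally Lipschitz continuous. These points may be strict saddles. Saddle-avoidance theorems do not rule this out, because they concern convergence to saddles and the iterates need not converge. We prove a second-order version of the Patel--Berahas theorem. After an arbitrarily small random switching of any admissible schedule, almost surely no limit point of the bounded iterates is a strict saddle, unless an iterate lands exactly on one. The initial point is arbitrary, and nothing is assumed about the set of stationary points. We characterize the finite families of preconditioners whose switching gives this guarantee. For unperturbed schedules, we sharpen the topological part of the theorem in terms of the nullity of the Hessian. We deduce that random initialization excludes strict saddles from the limit set in dimension two, and we show that it fails to do so in every higher dimension. From dimension four on, all limit points can be strict saddles for an open set of initial points, even with additive noise.
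\end{abstract}

\section{Introduction}\label{sec-intro}

Gradient descent is often run with step sizes chosen in advance, since a line search is costly on large data sets. Its theory on nonconvex problems has two branches. The first is global convergence. Here Patel and Berahas \cite{pb} require only a lower bound on the objective and a locally Lipschitz continuous gradient, and they allow matrix step sizes. They show that the limit points of bounded iterates form a connected set of stationary points with empty interior. The second branch is saddle avoidance, which shows that randomly initialized iterates almost never converge to a stationary point whose Hessian has a negative eigenvalue \cite{lee,pp,ppw,mb}.

It is tempting to combine the two and conclude that the limit points satisfy the second-order necessary condition for a minimizer. However, the first branch describes all limit points, while the second speaks only about sequences that converge. We will see that the combined statement is false, even for $C^\infty$ objectives.

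We recover it by using the freedom to choose matrix step sizes. Our contributions are the following.
\begin{enumerate}
\item We strengthen the conclusion of the main theorem of \cite{pb} from first-order to second-order stationarity of \emph{every} limit point (Theorem~\ref{thm-main}). The step sizes switch at random among finitely many options and hold each option for a while. They satisfy all hypotheses of \cite{pb}, and they can be taken within a factor $1+\epsilon$ of any schedule allowed there. The method uses no objective values, Hessians or additive noise.
\item We show that our spanning condition on the options is necessary for switching among fixed preconditioners, and that no deterministic schedule gives the same guarantee (Proposition~\ref{prop-necessity}).
\item For every schedule allowed in \cite{pb}, we sharpen the topological conclusions (Theorem~\ref{thm-topology}). If the iterates do not converge and the Hessian at a limit point has nullity $d$, then $d\ge2$, and nearby the limit set embeds in $\R^d$ with empty interior.
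\item We determine what random initialization achieves in $\R^p$. It guarantees that all limit points are second-order stationary exactly when $p\le2$, and that at least one is exactly when $p\le3$ (Theorem~\ref{thm-init} and Proposition~\ref{prop-example}). Additive noise does not repair the failure, and neither does a fresh random preconditioner at each iteration (Corollary~\ref{cor-noise}).
\end{enumerate}

\begin{center}
\fbox{\parbox{0.93\textwidth}{To our knowledge, this is the first analysis of gradient descent with pre-scheduled step sizes that gives second-order stationarity of the whole limit set for arbitrary twice continuously differentiable objectives.}}
\end{center}

Section~\ref{sec-gd} fixes the setting and reviews earlier work. Section~\ref{sec-analysis} proves the positive results, Section~\ref{sec-example} builds the counterexample, and Section~\ref{sec-conclusion} lists open questions.

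\section{Gradient Descent}\label{sec-gd}

We describe the objectives, then the step sizes, and then the closest results. Norms are Euclidean or spectral, and $B(z,\rho)$ is an open ball.

\subsection{Optimization Problem}

We minimize $F:\R^p\to\R$ under the hypotheses of \cite{pb}.

\begin{assumption}\label{ass}
$F$ is bounded below and differentiable, and its gradient $\dot F$ is locally Lipschitz continuous.
\end{assumption}

Second-order statements are made at points where the gradient is strictly differentiable.

\begin{definition}
A point $z$ is \emph{regular} if there is a symmetric matrix $H$, written $\ddot F(z)$, such that for every $\eta>0$,
\begin{equation}\label{eq-regular}
\norm{\dot F(x)-\dot F(y)-H(x-y)}\le\eta\norm{x-y}
\end{equation}
for all $x,y$ in some ball around $z$. A \emph{strict saddle} is a regular point $z$ with $\dot F(z)=0$ and $\lambda_{\min}(\ddot F(z))<0$.
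\end{definition}

If $F$ is $C^2$, every point is regular. A strict saddle may have a singular Hessian and need not be isolated.

\subsection{Diminishing and Switched Step Sizes}

Starting from $x_0$, the iterates are
\begin{equation}\label{eq-gd}
x_{k+1}=x_k-M_kg_k,\qquad g_k=\dot F(x_k),
\end{equation}
and $\calC$ denotes the set of their subsequential limits. The requirements of \cite{pb} are as follows.

\begin{property}\label{p1} Each $M_k$ is symmetric and positive definite.\end{property}
\begin{property}\label{p2} $\sum_k\lambda_{\min}(M_k)=\infty$.\end{property}
\begin{property}\label{p3} $\lambda_{\max}(M_k)\to0$.\end{property}
\begin{property}\label{p4} For some $\kappa$, $\lambda_{\max}(M_k)\le\kappa\lambda_{\min}(M_k)$ for all $k$.\end{property}

The next theorem is the one we improve, and we also use it in our proofs.

\begin{theorem}[{\cite[Corollary 3.4, Theorems 3.7 and 3.9]{pb}}]\label{thm-pb}
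Suppose Assumption~\ref{ass} and Properties~\ref{p1}--\ref{p4} hold and the iterates are bounded. Then, for all large $k$,
\begin{equation}\label{eq-descent}
F(x_k)-F(x_{k+1})\ge\tfrac12\lambda_{\min}(M_k)\norm{g_k}^2 .
\end{equation}
Moreover, $F(x_k)$ converges and $g_k\to0$. The set $\calC$ is compact and connected, consists of stationary points, has empty interior, and is a singleton or infinite.
\end{theorem}

We now define a random schedule, which can be drawn before the run begins.

\begin{definition}\label{def-switch}
Fix scalars $m_k>0$ with $m_k\to0$ and $\sum_km_k=\infty$. Fix symmetric matrices $A_0,A_1,\ldots$ and $P_1,\ldots,P_N$, and constants $0<\alpha\le\beta$, such that $\alpha I\preceq A_k+P_i\preceq\beta I$ for all $k$ and $i$. Assume that
\[
\text{(a)}\quad A_k=0\text{ for all }k,\qquad\text{or}\qquad\text{(b)}\quad P_1=0 .
\]
Set $\iota_{-1}=1$. At iteration $k$, independently of the past, a \emph{redraw} occurs with probability $\min\{1,m_k\}$. If it occurs, $\iota_k$ is drawn uniformly from $\{1,\ldots,N\}$; otherwise $\iota_k=\iota_{k-1}$. The \emph{switched step sizes} are
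\[
M_k=m_kS_k,\qquad S_k=A_k+P_{\iota_k}.
\]
\end{definition}

Every realization satisfies Properties~\ref{p1}--\ref{p4}. Case (a) switches among fixed preconditioners, and case (b) perturbs a given schedule. In both cases we will require a spanning condition.

\begin{property}\label{p5}
For every $g\ne0$, the vectors $P_1g,\ldots,P_Ng$ span $\R^p$.
\end{property}

\begin{example}\label{ex-perturb}
Let $\{B_k\}$ be any deterministic schedule with Properties~\ref{p1}--\ref{p4}, and let $\epsilon>0$. Put $m_k=\lambda_{\min}(B_k)$, $A_k=B_k/m_k$ and $P_1=0$. Let the other options be $\frac\epsilon4(e_i+e_j)(e_i+e_j)\tp$ for $1\le i\le j\le p$, where $e_i$ are the coordinate vectors. These span the symmetric matrices, so Property~\ref{p5} holds. Moreover, $B_k\preceq M_k\preceq(1+\epsilon)B_k$, and $M_kg_k$ differs from $B_kg_k$ in at most two coordinates.
\end{example}

\subsection{Related Analysis Approaches}

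One approach randomizes $x_0$ and applies a center-stable manifold theorem. It was developed for constant step sizes in \cite{lee,pp} and for vanishing ones in \cite{ppw}. The strongest version we know is due to Mu\c{s}at and Boumal \cite[Theorem 5.1]{mb}, who treat $C^2$ objectives without a global Lipschitz constant, for almost every scaling of several standard scalar schedules. These results exclude convergence to a strict saddle.

A second approach adds noise to the gradient. This prevents convergence to an unstable point \cite{pemantle}, and to a manifold of strict saddles under a uniform spectral condition \cite{mhkc}. In Section~\ref{sec-example}, eigenvalues change sign along the limit set, and noise does not help. The perturbed method of Jin et al.\ \cite{jin} has a different goal, which is to visit an approximately second-order stationary point.

Closest to ours is the work of Chen, Li and Lu \cite{cll}, where the randomness multiplies the gradient. They show that randomized coordinate descent almost surely does not converge to a strict saddle, under nondegeneracy assumptions at the saddle. Guarantees for all limit points are classical for methods that compute directions of negative curvature \cite{ms}.

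Our proofs borrow several ideas. Indefinite quadratic forms are a standard tool in hyperbolic dynamics \cite{lewowicz}, and comparing nearby trajectories to show that one must escape is the coupling idea of \cite{jin}. Theorem~\ref{thm-topology} adapts the convergence theorem of Hale and Raugel \cite{hr} for one-dimensional kernels, using the length argument of \L{}ojasiewicz in the form of \cite{ama}. The counterexample starts from the classical spiral valley \cite{curry,ama}; see \cite{bl} for a recent discrete version. To it we add a delayed loss of stability, a phenomenon familiar from slow--fast systems \cite{neishtadt}.

\section{Global Convergence Analysis}\label{sec-analysis}

The iterates may pass a strict saddle infinitely often with ever smaller gradients. We therefore need a probability of escape that is independent of both the iteration number and the size of the gradient. We obtain it by following the gradients rather than the iterates, since near a regular point the gradients obey an almost linear, homogeneous recursion. The analysis has four steps.
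\begin{enumerate}
\item Section~\ref{sec-cone} finds a cone in which the gradient grows, whatever the later step sizes are.
\item Section~\ref{sec-steer} shows that one of $N$ switching patterns moves any nonzero gradient into this cone in a fixed time.
\item Section~\ref{sec-main} combines these facts to prove the main theorem.
\item Section~\ref{sec-topology} studies the limit set when the step sizes are not randomized.
\end{enumerate}

\subsection{A Quadratic Form for the Gradient}\label{sec-cone}

Fix a symmetric matrix $H$ and a unit vector $v$ with $Hv=-\lambda v$, where $\lambda>0$. Let $H^+$ be the pseudoinverse, $\Lambda=\norm{H^+}$, and $\Pi_0$ the orthogonal projection onto $\ker H$. Define
\[
V(g)=-g\tp H^+g-K\norm{\Pi_0g}^2,\qquad K=2\beta\Lambda/\alpha .
\]
Then $V(g)\le\Lambda\norm g^2$. Let $\alpha I\preceq S\preceq\beta I$, and write $g=a+b$ with $b=\Pi_0g$. Since $\Pi_0H=0$ and $H^+H=I-\Pi_0$,
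\begin{equation}\label{eq-form}
\nabla V(g)\tp(-HSg)=2a\tp Sg=g\tp Sg+a\tp Sa-b\tp Sb\ge\alpha\norm g^2-\beta\norm{\Pi_0g}^2 .
\end{equation}

\begin{lemma}\label{lem-cone}
There are $\eta_0\in(0,1]$ and $c_0>0$, depending only on $H,\alpha,\beta$, with the following property. If $V(g)>0$, $0<m\le\eta_0$, $\alpha I\preceq S\preceq\beta I$ and $\norm{g'-g+mHSg}\le\eta_0\beta m\norm g$, then
\[
V(g')\ge(1+c_0m)V(g)\qquad\text{and}\qquad\sqrt{V(g')}-\sqrt{V(g)}\ge c_0m\norm g .
\]
\end{lemma}

\begin{proof}
From $V(g)>0$ we get $K\norm{\Pi_0g}^2\le\Lambda\norm g^2$, so the right side of \eqref{eq-form} is at least $\alpha\norm g^2/2$. Also $\norm{g'-g}\le(\norm H+1)\beta m\norm g$. Hence, for a constant $C=C(H,\alpha,\beta)$,
\[
V(g')-V(g)=\nabla V(g)\tp(g'-g)+V(g'-g)\ge(\alpha/2-C\eta_0)\,m\norm g^2 .
\]
Choose $\eta_0$ so small that $C\eta_0\le\alpha/4$ and $\norm{g'}\le2\norm g$. The first claim follows from $\norm g^2\ge V(g)/\Lambda$. The second follows on dividing by $\sqrt{V(g')}+\sqrt{V(g)}\le3\sqrt\Lambda\norm g$.
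\end{proof}

\subsection{Steering the Gradient}\label{sec-steer}

We next work in continuous time. Given $0<h<T$, let $w_i(t)=i$ for $t<h$ and $w_i(t)=1$ for $t\ge h$. Given a unit vector $g$ and a piecewise constant function $A(\cdot)$ with values in $\{A_k\}$, let $\gamma_i$ solve
\begin{equation}\label{eq-ode}
\gamma_i'(t)=-H\bigl(A(t)+P_{w_i(t)}\bigr)\gamma_i(t),\qquad\gamma_i(0)=g,\qquad0\le t\le T .
\end{equation}

\begin{lemma}\label{lem-steer}
In the setting of Definition~\ref{def-switch}, suppose Property~\ref{p5} holds. There are $h\in(0,1)$ and $T\ge2$, independent of $g$ and $A(\cdot)$, such that $\max_iV(\gamma_i(T))\ge2$.
\end{lemma}

\begin{proof}
The matrix with columns $P_1g,\ldots,P_Ng$ has rank $p$ for every unit $g$. By compactness, its $p$th singular value is bounded below. We can therefore write
\[
v=\sum_ic_iP_ig,\qquad\sum_i|c_i|\le C_1,
\]
with $C_1$ independent of $g$.

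For $t\in[h,T]$, put $\gamma_*(t)=\gamma_1(t-h)$ in case (a) and $\gamma_*(t)=\gamma_1(t)$ in case (b). On this interval, $\gamma_*$ and all the $\gamma_i$ solve the same linear equation $\gamma'=-H(A(t)+P_1)\gamma$; in case (a) this uses that the equation is autonomous. Hence so does
\[
\zeta=\frac1h\sum_ic_i(\gamma_i-\gamma_*).
\]
Each $\Pi_0\gamma_i$ is constant and equal to $\Pi_0g$, so $\Pi_0\zeta=0$.

Uniformly in $g$ and $A(\cdot)$,
\[
\gamma_i(h)=g-H\int_0^hA(t)g\,dt-hHP_ig+O(h^2).
\]
In both cases this gives $\gamma_i(h)-\gamma_*(h)=-hHP_ig+O(h^2)$. Thus $\zeta(h)=-Hv+O(h)=\lambda v+O(h)$. Since $V(\lambda v)=\lambda$, we can fix $h$ such that $V(\zeta(h))\ge\lambda/2$.

By \eqref{eq-form}, $\frac{d}{dt}V(\zeta)\ge\alpha\norm\zeta^2\ge(\alpha/\Lambda)V(\zeta)$. Therefore $\Lambda\norm{\zeta(t)}^2\ge\frac\lambda2e^{\alpha(t-h)/\Lambda}$. Let $i$ maximize $\int_0^T\norm{\gamma_i}^2$. The triangle inequality in $L^2$ gives
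\[
\frac{4C_1^2}{h^2}\int_0^T\norm{\gamma_i}^2\,dt\ge\int_h^T\norm\zeta^2\,dt\ge\frac{\lambda}{2\alpha}\bigl(e^{\alpha(T-h)/\Lambda}-1\bigr).
\]
Finally, integrate \eqref{eq-form} along $\gamma_i$, using $\norm{\Pi_0\gamma_i}\le1$:
\[
V(\gamma_i(T))\ge-\Lambda-K-\beta T+\frac{\lambda h^2}{8C_1^2}\bigl(e^{\alpha(T-h)/\Lambda}-1\bigr).
\]
The right side is at least $2$ for large $T$.
\end{proof}

\subsection{Second-Order Stationarity of the Limit Points}\label{sec-main}

Let $\calF_n$ be the $\sigma$-algebra generated by the random choices made before iteration $n$. Then $x_n$ is $\calF_n$-measurable. The two lemmas give the uniform probability of escape.

\begin{proposition}\label{prop-escape}
Suppose Assumption~\ref{ass} holds and the step sizes are switched and satisfy Property~\ref{p5}. For each strict saddle $z$, there are an open ball $U_z$ around $z$, constants $c_z,q_z>0$ and an index $n_z$ such that, for all $n\ge n_z$,
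\[
\Prob\Bigl(\sup_{k\ge n}\norm{g_k}\ge c_z\Bigm|\calF_n\Bigr)\ge q_z\qquad\text{on the event }\{x_n\in U_z,\ g_n\ne0\}.
\]
\end{proposition}

\begin{proof}
Apply Lemmas~\ref{lem-cone} and \ref{lem-steer} with $H=\ddot F(z)$. Let $0<\eta\le\min\{\eta_0,h/2\}$; it will be fixed in Step 2 in terms of $H$ and the data of Definition~\ref{def-switch}. Choose $\rho$ so that \eqref{eq-regular} holds on $B(z,3\rho)$, and put $L=\norm H+1$. Choose $n_z$ so that $m_k\le\eta/2$ and $\beta Lm_k\le1/2$ for $k\ge n_z$.

If $k\ge n_z$ and $x_k\in B(z,2\rho)$, then $\norm{g_k}\le L\norm{x_k-z}$, so
\begin{equation}\label{eq-stay}
\norm{x_{k+1}-z}\le(1+\beta Lm_k)\norm{x_k-z}<3\rho .
\end{equation}
Thus \eqref{eq-regular} applies to $x_k$ and $x_{k+1}$, and gives
\begin{equation}\label{eq-grad}
\norm{g_{k+1}-g_k+m_kHS_kg_k}\le\eta\beta m_k\norm{g_k}.
\end{equation}

Set $U_z=B(z,\rho e^{-\beta L(T+1)})$, and suppose $n\ge n_z$, $x_n\in U_z$ and $g_n\ne0$. Let $t_k=\sum_{j=n}^{k-1}m_j$, and let $n'$ be the first index with $t_{n'}\ge T$. By \eqref{eq-stay}, $x_k\in B(z,\rho)$ for $n\le k\le n'$.

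\emph{Step 1: a favorable pattern.} Take $g=g_n/\norm{g_n}$ and $A(t)=A_k$ on $[t_k,t_{k+1})$ in \eqref{eq-ode}. Let $i$ be the least index with $V(\gamma_i(T))\ge2$; it is $\calF_n$-measurable. Let $E$ be the event that exactly two redraws occur at iterations $n\le k<n'$: one with $t_k\in[0,\eta)$, which returns $i$, and one with $t_k\in[h,h+\eta)$, which returns $1$. The sum of $m_k$ over each of these two index sets is at least $\eta/2$. Since $1-m_k\ge e^{-2m_k}$,
\[
\Prob(E\mid\calF_n)\ge\Bigl(\frac{\eta}{2N}\Bigr)^2\prod_{k=n}^{n'-1}(1-m_k)\ge\Bigl(\frac{\eta}{2N}\Bigr)^2e^{-2(T+1)}=:q_z .
\]
From now on, suppose $E$ occurs.

\emph{Step 2: entering the cone.} Let $S(t)=S_k$ on $[t_k,t_{k+1})$. On $[0,T)$, this function equals $A(t)+P_{w_i(t)}$ outside $[0,\eta)\cup[h,h+\eta)$. Let $\hat\gamma$ be the piecewise linear function with $\hat\gamma(t_k)=g_k/\norm{g_n}$ for $n\le k\le n'$. By \eqref{eq-grad} and $m_k\le\eta$,
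\[
\norm{\hat\gamma}\le e^{\beta L(T+1)},\qquad\norm{\hat\gamma'+HS(t)\hat\gamma}\le C\eta\quad\text{almost everywhere}.
\]
Here and in the next display, $C$ depends only on $H,\beta,T$. So $\hat\gamma$ solves \eqref{eq-ode} up to a residual whose $L^1$ norm is $O(\eta)$. Gr\"onwall's inequality and $t_{n'}-T\le\eta$ give
\[
\norm{\hat\gamma(t_{n'})-\gamma_i(T)}\le C\eta .
\]
Both vectors are bounded by $e^{\beta L(T+1)}$. We can therefore fix $\eta$ so small that $V(\hat\gamma(t_{n'}))\ge1$. Then $V(g_{n'})>0$.

\emph{Step 3: leaving the ball.} By \eqref{eq-grad}, Lemma~\ref{lem-cone} applies at each $k\ge n'$ until the iterates leave $B(z,2\rho)$, whatever the later redraws are. The gradient is bounded on this ball and $\prod_k(1+c_0m_k)=\infty$. Hence there is a first $j>n'$ with $x_j\notin B(z,2\rho)$. Summing the second inequality of the lemma,
\[
\rho\le\norm{x_j-x_{n'}}\le\beta\sum_{k=n'}^{j-1}m_k\norm{g_k}\le\frac\beta{c_0}\sqrt{V(g_j)}\le\frac{\beta\sqrt\Lambda}{c_0}\norm{g_j}.
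\]
The claim follows with $c_z=c_0\rho/(\beta\sqrt\Lambda)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm-main}
Suppose $F$ satisfies Assumption~\ref{ass}. Let $x_0\in\R^p$ be arbitrary, and run \eqref{eq-gd} with switched step sizes that satisfy Property~\ref{p5}. With probability one, if the iterates are bounded and no iterate is exactly stationary, then all conclusions of Theorem~\ref{thm-pb} hold and $\calC$ contains no strict saddle. In particular, if $F$ is $C^2$, then on the same event
\[
\dot F(z)=0\quad\text{and}\quad\ddot F(z)\succeq0\qquad\text{for every }z\in\calC .
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm-pb} applies to every realization with bounded iterates. By Lindel\"of's theorem, countably many of the balls $U_z$ cover the set of strict saddles. Fix one of them. Let $Z$ be the event that $x_n\in U_z$ infinitely often and $g_n\ne0$ for all $n$. It suffices to show that $g_k\not\to0$ almost surely on $Z$.

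Let $D_l=\{\sup_{k\ge l}\norm{g_k}\ge c_z\}$. These events decrease in $l$. For fixed $l$, Proposition~\ref{prop-escape} shows that, almost surely on $Z$,
\[
\Prob(D_l\mid\calF_n)\ge\Prob(D_n\mid\calF_n)\ge q_z\qquad\text{for infinitely many }n\ge l.
\]
By L\'evy's zero--one law, the left side converges almost surely to the indicator of $D_l$. So, almost surely on $Z$, every $D_l$ occurs, and $\limsup_k\norm{g_k}\ge c_z$.
\end{proof}

\begin{remark}
Exactly stationary iterates must be excluded, since no step size moves them. They arise only from a stationary $x_0$ or a long step: if $g_k\ne0$ and $\dot F$ has Lipschitz constant $L<1/\lambda_{\max}(M_k)$ on the segment $[x_k,x_{k+1}]$, then $\norm{g_{k+1}-g_k}<\norm{g_k}$, so $g_{k+1}\ne0$. Also, the exclusion of strict saddles uses boundedness only to obtain $g_k\to0$. It therefore extends to unbounded runs whose gradients tend to zero.
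\end{remark}

Neither the spanning condition nor the randomness can be removed.

\begin{proposition}\label{prop-necessity}
Let $p\ge2$. Suppose the step sizes are either
\begin{enumerate}
\item switched as in case (a), with Property~\ref{p5} failing; or
\item deterministic, with Properties~\ref{p1}--\ref{p4}.
\end{enumerate}
Then there are a $C^\infty$ objective satisfying Assumption~\ref{ass} and a point $x_0$ such that, for every realization, no iterate is stationary and the iterates converge to a strict saddle.
\end{proposition}

\begin{proof}
In the first case there are nonzero $a,g$ with $a\tp P_ig=0$ for all $i$. They are linearly independent because $g\tp P_ig>0$. Let
\[
F(x)=\epsilon\bigl[\tfrac12(g\tp x)^2+\cos(a\tp x)\bigr],\qquad0<\epsilon\beta\norm g^2\sup_km_k<1,
\]
and choose $x_0$ with $a\tp x_0=0$ and $g\tp x_0=1$. By induction, $a\tp x_k=0$, and $\ell_k=g\tp x_k$ satisfies $\ell_{k+1}=(1-\epsilon\,g\tp M_kg)\ell_k$. So $\ell_k$ is positive and decreases to zero. Each step has length at most a constant times $\ell_k-\ell_{k+1}$. The iterates therefore converge to a stationary point with the indefinite Hessian $\epsilon(gg\tp-aa\tp)$.

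In the second case let $F(x)=\frac\epsilon2x\tp Jx$, with $J=\operatorname{diag}(-1,1,\ldots,1)$ and $0<\epsilon\sup_k\lambda_{\max}(M_k)\le1/2$. Each step is an invertible linear map, and \eqref{eq-descent} holds for all $k$. The sets $\{x_0:\norm{x_0}=1,\ F(x_k)\ge0\}$ are thus nonempty, compact and nested. Choose $x_0$ in their intersection. Then $x_k\ne0$ and $0\le F(x_k)\le\norm{g_k}^2/(2\epsilon)$ for all $k$, so the iterates converge by Lemma~\ref{lem-length}. Modify $F$ outside a large ball to make it bounded below. By Theorem~\ref{thm-pb} the limit is stationary, so it is the strict saddle $0$.
\end{proof}

\subsection{Topological Properties of the Limit Set}\label{sec-topology}

We return to arbitrary schedules. In the next theorem the choice $\Pi=0$ is always available, and it recovers the empty interior in Theorem~\ref{thm-pb}. Each nonzero eigenvalue of the Hessian lowers the relevant dimension by one.

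\begin{theorem}\label{thm-topology}
Suppose the hypotheses of Theorem~\ref{thm-pb} hold and the iterates do not converge. Let $z\in\calC$. Let $\Pi$ be an orthogonal projection such that $\Psi(x)=(I-\Pi)x+\Pi\dot F(x)$ satisfies
\begin{equation}\label{eq-bilip}
\norm{\Psi(x)-\Psi(y)}\ge c\norm{x-y}
\end{equation}
on an open ball $U$ around $z$, for some $c>0$. Then
\begin{enumerate}
\item $\Psi(\calC\cap U)$ is a subset of $\ker\Pi$ with empty relative interior; and
\item $\dim\ker\Pi\ge2$.
\end{enumerate}
If $z$ is regular, $\Pi$ can be taken to be the projection onto the range of $\ddot F(z)$. In particular, $\dim\ker\ddot F(z)\ge2$.
\end{theorem}

\begin{proof}
On $\calC$ the gradient vanishes and $F$ equals $F^*=\lim_kF(x_k)$. Hence $\Psi(\calC\cap U)\subset\ker\Pi$. Suppose $\Psi(z')=(I-\Pi)z'$ is a relative interior point, where $z'\in\calC\cap U$. For every $x$ in a small ball $U'\subset U$ around $z'$, there is then $\hat x\in\calC\cap U$ with $\Psi(\hat x)=(I-\Pi)x$. By \eqref{eq-bilip}, $c\norm{x-\hat x}\le\norm{\Pi\dot F(x)}$. If $L$ is a Lipschitz constant of $\dot F$ on $U$, it follows that
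\[
F(x)-F^*\le\frac L2\norm{x-\hat x}^2\le\frac{L}{2c^2}\norm{\dot F(x)}^2,\qquad x\in U'.
\]
For large $k$, \eqref{eq-descent} holds and $F(x_k)\ge F^*$. So, by Lemma~\ref{lem-length}, the path from a late iterate $x_n\in U'$ up to its first exit from $U'$ has length at most a constant times $\sqrt{F(x_n)-F^*}$. If $n$ is large and $x_n$ is close to $z'$, no exit can occur. The path then has finite length and the iterates converge, which is a contradiction.

Next, $\calC$ is compact, connected and not a singleton. By the boundary bumping theorem \cite[Chapter V]{nadler}, every neighborhood of a point of such a set contains a connected subset of it with more than one point. Under the continuous injection $\Psi$, such a subset of $\calC\cap U$ maps to a connected subset of $\ker\Pi$ with more than one point. This is impossible in dimension zero. In dimension one the image contains an interval, contrary to the first statement.

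Finally, let $z$ be regular and let $\Pi$ project onto the range of $H=\ddot F(z)$. The matrix $I-\Pi+H$ is invertible, so \eqref{eq-regular} with small $\eta$ gives \eqref{eq-bilip}.
\end{proof}

In low dimensions, Theorem~\ref{thm-topology} restricts the Hessian enough for random initialization to control the limit set. The first statement below is known for scalar schedules \cite{ppw,mb}.

\begin{theorem}\label{thm-init}
Let $F$ be $C^2$ and bounded below, and let $\{M_k\}$ be deterministic with Properties~\ref{p1}--\ref{p4}. Suppose that, for each map $T_k(x)=x-M_k\dot F(x)$, preimages of Lebesgue null sets are null. Then, for almost every $x_0$ whose iterates are bounded,
\begin{enumerate}
\item the iterates do not converge to a strict saddle;
\item if $p\le2$, no point of $\calC$ is a strict saddle; and
\item if $p=3$, some point of $\calC$ is not a strict saddle.
\end{enumerate}
\end{theorem}

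As in \cite{mb}, the hypothesis on $T_k$ holds for $\{cM_k\}$ for almost every $c>0$. Indeed, $\det(I-cM_k\ddot F(x))$ is a nonzero polynomial in $c$. By Fubini's theorem, for almost every $c$ each $T_k$ is a local diffeomorphism outside a null set.

\begin{proof}
Cover the strict saddles by the interiors of countably many of the balls in Lemma~\ref{lem-null}. An orbit converging to a strict saddle eventually stays in one of them. Pulling the null sets of that lemma back to iteration $0$ proves the first statement.

If $p\le2$ and the iterates do not converge, Theorem~\ref{thm-topology} gives $\ddot F=0$ on $\calC$. With the first statement, this proves the second.

Now let $p=3$. Suppose the iterates do not converge and $\calC$ consists of strict saddles. By Theorem~\ref{thm-topology}, $\ddot F$ has rank one on $\calC$, so it is negative semidefinite there. The continuous function
\[
\phi(x)=\max\{\operatorname{tr}(S\ddot F(x)):I\preceq S\preceq\kappa I\}
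\]
is therefore negative on $\calC$. Hence the iterates eventually stay in $\Omega_j=\{x:\norm x\le j,\ \phi(x)\le-1/j\}$ for some integer $j$.

Put $m_k=\lambda_{\min}(M_k)$. For all $k$ beyond an index depending on $j$, $T_k$ is injective on $\{\norm x\le j\}$, and on $\Omega_j$ its Jacobian determinant is
\[
1-\operatorname{tr}(M_k\ddot F(x))+O(m_k^2)\ge1+m_k/(2j).
\]
For $n$ beyond this index, consider the compact set of points whose orbits, started at iteration $n$, stay in $\Omega_j$. Its successive images lie in $\Omega_j$, and their volumes grow by the factors $1+m_k/(2j)$, whose product diverges. So this set is null. Pulling back and taking the union over $j$ and $n$ proves the third statement.
\end{proof}

\section{Accumulation at Strict Saddles}\label{sec-example}

We now show that the dimensions in Theorems~\ref{thm-topology} and \ref{thm-init} are sharp, and that more familiar kinds of randomness cannot replace switching. The iterates will spiral toward a circle. Each transverse direction is slightly unstable on part of the circle, but it is contracted much more on another part. Table~\ref{table} summarizes the outcome.

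\begin{table}[h]
\centering
\caption{Strict saddles in the limit set of bounded iterates, for $C^2$ objectives.}\label{table}
\begin{tabular}{p{2.5in}lp{2.5in}}\toprule
Randomness & Dimension & Limit points that are strict saddles\\\midrule
Switched step sizes & any $p$ & None (Theorem~\ref{thm-main})\\
Initial point & $p\le2$ & None (Theorem~\ref{thm-init})\\
Initial point & $p=3$ & Possibly some, but not all\\
Initial point & $p\ge4$ & Possibly all (Proposition~\ref{prop-example})\\
Additive noise, or a fresh preconditioner at each iteration & $p\ge4$ & Possibly all (Corollary~\ref{cor-noise})\\\bottomrule
\end{tabular}
\end{table}

\subsection{Construction of the Objective Function}

Let $p\ge2$ and write $x=(u,y)\in\R^2\times\R^{p-2}$. Let $(r,\theta)$ be polar coordinates of $u$. For $r>1$, put
\[
\tau=\frac1{r-1},\qquad\varphi=\tau-\theta,\qquad G(u)=\exp(-\tau-2\cos\varphi),
\]
and put $G(u)=0$ for $r\le1$. Fix a smooth $2\pi$-periodic function $b:\R\to[0,1/8]$ with $b=0$ on $[0,\pi]$ and $b=1/8$ on $[5\pi/4,7\pi/4]$. With $\mu=e^{-4-3\pi}/144$, define
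\begin{equation}\label{eq-F}
F(u,y)=\chi(u,y)\Bigl[G(u)+\frac12\sum_{i=1}^{p-2}\bigl(b(\theta+i\pi)-\mu\bigr)(y^{(i)})^2\Bigr].
\end{equation}
Here $\chi$ is smooth, has compact support in $\{u\ne0\}$, and equals $1$ near $\{1/2\le r\le2,\ \norm y\le1\}$.

\subsection{Properties of the Objective Function}

All derivatives of $G$ tend to zero as $r\downarrow1$. So $F$ is $C^\infty$ with compact support, and it satisfies Assumption~\ref{ass}. On the circle $\Gamma=\{r=1,\ y=0\}$, the gradient vanishes and
\[
\ddot F=\operatorname{diag}\bigl(0,\,0,\,b(\theta+\pi)-\mu,\,b(\theta+2\pi)-\mu,\ldots\bigr).
\]
The nullity is $2$ at $\theta=\pi/2$, for instance. If $p=3$, a half circle of $\Gamma$ consists of strict saddles. If $p\ge4$, then $\lambda_{\min}(\ddot F)=-\mu$ on all of $\Gamma$, because $b(\theta+\pi)$ or $b(\theta+2\pi)$ is always zero.

From now on, $\theta$ is a real number that is continued along each step. Define the valley
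\[
\mathcal V=\{\theta\ge\Theta,\ \pi/12\le\varphi\le\pi/3\}.
\]
On $\mathcal V$ we have $e^{-4-\theta}\le G\le e^{-\tau}\le e^{-\theta}$.

\begin{lemma}\label{lem-valley}
There is $\Theta\ge1$ with the following property. If $u\in\mathcal V$, $0<m\le1$ and $\norm\omega\le G(u)/10$, then $u'=u-m(\dot G(u)+\omega)$ lies in $\mathcal V$, and its angle $\theta'$ satisfies
\begin{equation}\label{eq-angle}
\theta'-\theta\le\tfrac12,\qquad\tfrac13e^{-4}m\le e^{\theta'}-e^\theta\le3m .
\end{equation}
\end{lemma}

\begin{proof}
All $o(\cdot)$ terms are uniform as $\Theta\to\infty$. The vectors $\nabla\tau$ and $\nabla\theta$ are orthogonal, with lengths $\tau^2$ and $1/r$, and
\[
\dot G=G\bigl[(2\sin\varphi-1)\nabla\tau-2\sin\varphi\,\nabla\theta\bigr].
\]
The step has length $O(mG\tau^2)=o(1/\tau)$. Along it, the second derivatives of $\tau$ and $\theta$ are $O(\tau^3)$. The Taylor remainders are thus $O(m^2G^2\tau^7)=o(mG)$. For some $|\varsigma|\le1/10$, we obtain
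\[
\theta'-\theta=mG\bigl(2\sin\varphi+\varsigma+o(1)\bigr),\qquad\varphi'-\varphi=mG\tau^4\bigl(1-2\sin\varphi+o(1)\bigr).
\]
Since $0.51<2\sin\varphi<1.74$, the first increment lies in $[mG/3,2mG]$ for large $\Theta$. Together with the bounds on $G$, this gives \eqref{eq-angle}. The second increment is $o(1)$; it is positive when $\varphi\le\pi/8$ and negative when $\varphi\ge\pi/4$. Hence $\varphi'\in[\pi/12,\pi/3]$.
\end{proof}

\subsection{Properties of Gradient Descent on the Objective Function}

We allow small errors in the gradient, which will let us add noise afterward. Write $s_k=\sum_{j<k}m_j$.

\begin{proposition}\label{prop-example}
For $F$ in \eqref{eq-F}, there are a nonempty open set $O\subset\R^p$ and $\delta>0$ with the following property. Suppose $x_0\in O$, $0<m_k\le1$, $\sum_km_k=\infty$, and
\[
x_{k+1}=x_k-m_k\bigl(\dot F(x_k)+\omega_k\bigr),\qquad\norm{\omega_k}\le\delta e^{-s_k/4}.
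\]
Then the iterates are bounded and $\calC=\Gamma$.
\end{proposition}

\begin{proof}
Let $O$ be given by $\Theta<\theta<\Theta+1$, $\pi/12<\varphi<\pi/3$ and $\norm y<\delta$, with $\delta$ to be chosen. We prove by induction that $u_k\in\mathcal V$, that $\norm{y_k}\le1$, and that each step satisfies \eqref{eq-angle}. Suppose $u_0,\ldots,u_k\in\mathcal V$, and suppose the last two claims hold at all indices below $k$. Then
\begin{equation}\label{eq-clock}
\tfrac13e^{-4}s_k\le e^{\theta_k}\le e^{\Theta+1}+3s_k .
\end{equation}

Fix a transverse coordinate $i$. Put $b_j=b(\theta_j+i\pi)$ and $E_l=\sum_{j<l}m_j(b_j-\mu)$. We claim that
\begin{equation}\label{eq-occupation}
\sum_{j<k}m_jb_j\ge\tfrac1{24}\bigl(e^{\theta_k-3\pi}-e^{\theta_0}\bigr).
\end{equation}
This is trivial if $\theta_k<\theta_0+3\pi$. Otherwise $[\theta_k-3\pi,\theta_k)$ contains a half-open interval of length $\pi/2$ on which $b(\cdot+i\pi)=1/8$. The steps that start in this interval increase $\theta$ by at least $\pi/2-1/2>1$ in total. So they increase $e^\theta$ by at least $e^{\theta_k-3\pi}$. By \eqref{eq-angle}, their step sizes sum to at least $e^{\theta_k-3\pi}/3$, which proves \eqref{eq-occupation}. By \eqref{eq-clock} and the choice of $\mu$, it follows that
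\[
E_k\ge\mu s_k-e^{\Theta+1}/24 .
\]

For $j<k$ we have $0\le1-m_j(b_j-\mu)\le e^{-m_j(b_j-\mu)}$, so the update of $y^{(i)}$ gives
\[
e^{E_{j+1}}|y^{(i)}_{j+1}|\le e^{E_j}|y^{(i)}_j|+\delta m_je^{E_{j+1}-s_j/4}.
\]
Since $E_{j+1}\le s_{j+1}/8$ and $s_j\ge s_{j+1}-1$, the last terms sum to at most
\[
\delta e^{1/4}\sum_jm_je^{-s_{j+1}/8}\le8e^{1/4}\delta .
\]
Therefore $\norm{y_k}\le C\delta e^{-\mu s_k}$, where $C$ depends only on $\Theta$ and $p$. For small $\delta$, this is at most $1$.

The planar step is then $u_{k+1}=u_k-m_k(\dot G(u_k)+\tilde\omega_k)$, with
\[
\norm{\tilde\omega_k}\le\delta e^{-s_k/4}+\max|b'|\,\norm{y_k}^2\le C'\delta e^{-\mu s_k}.
\]
On the other hand, \eqref{eq-clock} gives $G(u_k)\ge e^{-4}/(e^{\Theta+1}+3s_k)$. Thus one choice of $\delta$, independent of $k$ and of the step sizes, ensures $\norm{\tilde\omega_k}\le G(u_k)/10$. Lemma~\ref{lem-valley} completes the induction.

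Finally, \eqref{eq-clock} and \eqref{eq-angle} show that $\theta_k\to\infty$ with increments tending to zero. Also $r_k\to1$ and $y_k\to0$. Hence $\calC=\Gamma$.
\end{proof}

With $\omega_k=0$, this one objective and one open set serve for all nonsummable scalar step sizes in $(0,1]$, whether they are fixed, random or adaptive. The behavior also survives noise.

\begin{corollary}\label{cor-noise}
Let $x_0\in O$ and $m_k=1/(k+k_0)$, with $k_0$ a positive integer. Let
\[
x_{k+1}=x_k-m_k\bigl(\dot F(x_k)+\xi_k\bigr),
\]
where $\{\xi_k\}$ is a martingale difference sequence with $\mathbb E\norm{\xi_k}^2\le\sigma^2$. With probability at least $1-C\sigma^2/k_0$, the iterates are bounded and $\calC=\Gamma$. The constant $C$ depends only on $F$ and $x_0$.
\end{corollary}

\begin{proof}
We use a standard change of variables from stochastic approximation. The series $R_k=\sum_{j\ge k}m_j\xi_j$ converges almost surely. The points $\tilde x_k=x_k-R_k$ satisfy
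\[
\tilde x_{k+1}=\tilde x_k-m_k\bigl(\dot F(\tilde x_k)+\omega_k\bigr),\qquad\norm{\omega_k}=\norm{\dot F(x_k)-\dot F(\tilde x_k)}\le L\norm{R_k},
\]
where $L$ is the Lipschitz constant of $\dot F$. Choose $0<\delta'\le\delta/L$ with $B(x_0,2\delta')\subset O$. By Proposition~\ref{prop-example}, it suffices that $\norm{R_k}\le\delta'e^{-s_k/4}$ for all $k$.

On the block $2^ik_0\le k+k_0<2^{i+1}k_0$, we have $s_k\le1+(i+1)\log2$, so $e^{-s_k/4}\ge2^{-1-i/4}$. By Doob's inequality,
\[
\mathbb E\sup_{k+k_0\ge2^ik_0}\norm{R_k}^2\le16\sigma^2\sum_{j\ge2^ik_0}j^{-2}\le\frac{32\sigma^2}{2^ik_0}.
\]
The required bound therefore fails on this block with probability at most $128\sigma^22^{-i/2}/(\delta'^2k_0)$. Summing over $i\ge0$ gives the result.
\end{proof}

The corollary covers isotropic Gaussian noise. It also covers $M_k=m_kP_{\iota_k}$ with a fresh uniform index at every iteration, whenever the $P_i$ average to $I$: take $\xi_k=(P_{\iota_k}-I)\dot F(x_k)$, which is bounded. Such a family can satisfy Property~\ref{p5}. So Theorem~\ref{thm-main} becomes false if a redraw occurs at every iteration.

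\section{Conclusion}\label{sec-conclusion}

We have strengthened the description of the limit set in \cite{pb} in two ways. For every admissible schedule, the nullity of the Hessian controls the size of the limit set. After an arbitrarily small random switching of the schedule, the limit set contains no strict saddle. Random initialization gives the latter guarantee only in dimensions one and two. Three questions remain open.
\begin{enumerate}
\item Is there a deterministic matrix schedule that excludes strict saddles from the limit set for every smooth objective and \emph{almost} every initial point? Proposition~\ref{prop-example} rules out scalar schedules when $p\ge3$.
\item Our escape probability is uniform but small. Can switching attain second-order complexity bounds comparable to those of \cite{jin}?
\item Which second-order condition holds at limit points that are not regular?
\end{enumerate}

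\appendix

\section{A Bound on the Step Length}

\begin{lemma}\label{lem-length}
Suppose Properties~\ref{p1} and \ref{p4} hold and \eqref{eq-descent} holds at index $k$. For a constant $F^*$, write $\Delta_k=F(x_k)-F^*$. If $\Delta_{k+1}\ge0$ and $\Delta_k\le C^2\norm{g_k}^2$ with $C>0$, then
\[
\norm{x_{k+1}-x_k}\le4\kappa C\bigl(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\bigr).
\]
\end{lemma}

\begin{proof}
Both sides vanish if $g_k=0$. Otherwise, \eqref{eq-descent} and Property~\ref{p4} give
\[
\Delta_k-\Delta_{k+1}\ge\frac{1}{2\kappa}\norm{g_k}\norm{x_{k+1}-x_k}>0 .
\]
Divide by $\sqrt{\Delta_k}+\sqrt{\Delta_{k+1}}\le2C\norm{g_k}$.
\end{proof}

\section{Orbits That Remain Near a Strict Saddle}

\begin{lemma}\label{lem-null}
Suppose Assumption~\ref{ass} and Properties~\ref{p1}--\ref{p4} hold, and let $z$ be a strict saddle. There is a closed ball $U$ centered at $z$ such that, for all large $n$, the set of points whose orbits started at iteration $n$ remain in $U$ is null.
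\end{lemma}

\begin{proof}
Let $H=\ddot F(z)$, with $v,\lambda,\Lambda$ as in Section~\ref{sec-cone}, and let $m_k=\lambda_{\min}(M_k)$. Choose $\nu\in(0,\lambda)$ with $2\kappa\sqrt{\nu\Lambda}\le1/2$, and put
\[
W(d)=-d\tp Hd-\nu\norm d^2 .
\]
Note that $-d\tp Hd=-(Hd)\tp H^+(Hd)\le\Lambda\norm{Hd}^2$. So if $W(d)>0$, both $W(d)$ and $\nu\norm d^2$ are at most $\Lambda\norm{Hd}^2$.

Let \eqref{eq-regular} hold on $U$, with $\eta\le1$. The difference $d_k$ of two orbits in $U$ satisfies $d_{k+1}=d_k-M_k(Hd_k+\omega_k)$, where $\norm{\omega_k}\le\eta\norm{d_k}$. Hence, for a constant $C=C(H,\kappa)$,
\[
W(d_{k+1})-W(d_k)\ge m_k\bigl[2\norm{Hd_k}^2-2\kappa\nu\norm{d_k}\norm{Hd_k}-C(\eta+m_k)\norm{d_k}^2\bigr].
\]
Take $\eta$ small and $n$ large, so that $C(\eta+m_k)\Lambda/\nu\le1/2$ for $k\ge n$. If $W(d_k)>0$, the right side is then at least $m_k\norm{Hd_k}^2\ge m_kW(d_k)/\Lambda$. By Property~\ref{p2}, $W(d_n)>0$ would force $W(d_k)\to\infty$, which is impossible for orbits in $U$.

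Since $W(v)=\lambda-\nu>0$, the set in question meets each line parallel to $v$ at most once. It is compact, so it is null by Fubini's theorem.
\end{proof}

\end{document}
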